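# Relaxation Time for a Markov Chain on Dated Cladograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dated cladogram is a rooted binary tree with labeled leaves and an age for each branchpoint. We study the Gibbs sampler which deletes a random leaf and resamples its point of attachment. For Kingman's coalescent, and for uniform ranked trees with i.i.d. ages, we show that the relaxation time on $n$ leaves is $n^{\alpha+o(1)}$. The exponent comes from an explicit evolution equation and satisfies $2.42\le\alpha\le2.44$, whereas for Aldous's chain on undated cladograms it is $2$. The lower bound extends to reversible posterior samplers which update one uniformly chosen leaf per step, for typical data generated from the model, with or without recombination.

*AMS subject classification:* 05C05, 60J05, 60J90, 92D15.

*Key words and phrases.* Coalescent, Markov chain Monte Carlo, phylogenetic tree, relaxation time, renormalization.

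## 1 Introduction

A *dated cladogram* is a rooted binary tree whose leaves are labeled $1,\dots,n$ and have age $0$, and whose $n-1$ branchpoints have distinct positive ages, increasing toward the root. Such trees arise in population genetics and in phylogenetics under a molecular clock, and are commonly inferred by Markov chain Monte Carlo. Aldous [1] proposed studying such algorithms through a simple chain on undated cladograms, in which a random leaf is moved to a random edge. He placed its relaxation and mixing times between orders $n^2$ and $n^3$, and conjectured $n^2$ by analogy with the voter model. Schweinsberg [15] proved this for the relaxation time, and Féray and Teyssier [5] for the mixing time. Diffusion limits on this time scale are constructed in [6, 9].

For dated trees the corresponding move is the "threading" step used by Rasmussen et al. [14] to sample ancestral recombination graphs. They observed that it mixes poorly, increasingly so as $n$ grows, and therefore added moves of whole subtrees. We know of no earlier rigorous estimate for this sampler. (Simper and Palacios [16] treat a different chain on ranked trees.) In this paper we determine its exponent, which turns out not to be $2$.

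### 1.1 Model and results

The *ranked tree* consists of the topology and the order of the ages. We consider two priors. In each, the ranked tree is uniform and independent of the ages.

- **(K)** Kingman's coalescent: while there are $N$ lineages, the next merger occurs at rate $\binom N2$.
- **(I)** The ages are the order statistics of $n-1$ independent variables with some density $p$. This includes Yule and birth–death trees conditioned on their size and time of origin [8].

Write $T-i$ for the tree $T$ with leaf $i$ and its branchpoint deleted. One step of the chain is

> choose $i$ uniformly, and resample $T$ from its conditional law given $T-i$.

Under (K), the new lineage rises from age $0$ and merges with each lineage of $T-i$ at rate $1$. Under (I), it attaches at a point of $T-i$ chosen with density proportional to $p(\text{age})$. In both cases it may attach above the root.

The chain is reversible, and its relaxation time (the reciprocal of the spectral gap) is $\tau_n^{\rm rel}=n\gamma_n$, where
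$$\gamma_n=\sup_f\frac{\operatorname{var}f}{D(f)},\qquad D(f)=\sum_{i=1}^nE\operatorname{var}(f\mid T-i).\tag{1}$$

To define the exponent, let $\xi_0$ be exponential with mean $1$, and let the law of $\xi_s$ evolve by
$$\frac d{ds}\operatorname{law}(\xi_s)=2\operatorname{law}(\xi_s+\xi_s')-\operatorname{law}(\xi_s\vee\xi_s')-\operatorname{law}(\xi_s),\tag{2}$$
where $\xi_s'$ is an independent copy. The right side is Lipschitz in total variation, so there is at most one solution. We construct it in section 2. Put $A(s)=E\xi_s$.

**Theorem 1**
*(a) The limit $\beta=\lim_{s\to\infty}s^{-1}\log A(s)$ exists, and $\alpha:=1+\beta$ satisfies $2.42\le\alpha\le2.44$.*
*(b) For each of the priors (K) and (I), $\tau_n^{\rm rel}=n^{\alpha+o(1)}$.*

The lower bound holds in a more general and more concrete form.

**Theorem 2** *For each $n$ let $(X_k)$ be a stationary reversible Markov chain on any space, and let $T_k=T(X_k)$ be a dated cladogram with law (K) or (I). Suppose the transition kernel is $n^{-1}\sum_iP_i$, where $P_i$ preserves the stationary law and leaves $T-i$ unchanged. Then for each $\varepsilon>0$, uniformly over such chains and over $k\le n^{\alpha-\varepsilon}$,*
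$$P(\text{the roots of }T_0\text{ and }T_k\text{ have exactly the same age})\to1 .$$

The state may include data which are generated jointly with the tree and never updated. It may also include an ancestral recombination graph, with $T$ the local tree at one site. So Theorem 2 covers Gibbs and Metropolis leaf updates for the posterior, whatever the substitution model, sequence length or recombination rate.

If the data take countably many values, the posterior law of the root age has no atoms. Let $G$ be the event that this age is below its posterior median. For odd $k$, the conditional probability of $\{X_0\in G,X_k\notin G\}$ given the data is at least $\frac14(1-(1-\text{gap})^k)$. Hence for data sets of total probability tending to $1$, the relaxation time is at least $n^{\alpha-\varepsilon}$. So is the worst-case total variation mixing time, because from a typical start the root age has an atom of mass near $1$. With no data, this is the lower bound in Theorem 1(b).

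The upper bound is proved only for the priors. It gives mixing in $n^{\alpha+o(1)}$ steps from initial laws of polynomially bounded density. We do not prove a matching upper bound from a worst-case start.

The main tools are the following.

- A birth-and-death chain on trees whose lifetime satisfies (2), and a comparison principle for that equation (section 2).
- A test function built from the mean lifetime (section 3).
- Poincaré inequalities for the young part of the tree (sections 4.1 and 4.2).
- A renormalization step in which small subtrees play the role of leaves (section 4.3).

## 2 A birth-and-death chain

### 2.1 Coding trees by sequences

We use the standard coding of a coalescent point process [8]. Order the two children of each branchpoint by a fair coin. Let $t_j$ be the age of the most recent common ancestor of the $j$'th and $(j+1)$'st leaves from the left. The planar tree is equivalent to the sequence $(t_1,\dots,t_{n-1})$ together with the order of the labels. Deleting a leaf deletes the smaller adjacent entry, or the only adjacent entry if the leaf is at an end.

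Under either prior the labels are in uniform order, independent of the sequence, and the sequence is exchangeable. An increasing change of the age scale does not affect the chain, so in case (I) we take $p(t)=e^{-t}$. The sequence then has density proportional to
$$\exp\Big(-\sum_jt_j-\kappa\sum_{j<k}t_j\wedge t_k\Big),\tag{3}$$
with $\kappa=1$ for (K) and $\kappa=0$ for (I).

### 2.2 The lifetime

Fix $s\ge0$ and put $u=e^{-s}$, $r=1-u$. A *block* is a finite sequence $x$ of points of $(0,r)$. We view it as an unlabeled planar tree with $|x|+1$ leaves and a stem reaching age $r$. The empty sequence $\emptyset$ is a single leaf. Let $\nu$ be $u$ times Lebesgue measure on $\bigcup_{j\ge0}(0,r)^j$. This is the law of a run of independent uniform$(0,1)$ variables preceding the first one to exceed $r$.

Consider the continuous-time chain in which each leaf is deleted at rate $1$, and new leaves attach at rate $1$ per unit length on each side of each lineage. Deleting the only leaf of $\emptyset$ kills the chain, and all functions are taken to vanish at the cemetery. The rates are $O(|x|+1)$, so there is no explosion.

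Let $\xi_s$ be the lifetime when the initial law is $\nu$, and let $h(x)$ be the mean lifetime from $x$. Note that $h$ does not depend on the planar order.

**Lemma 3** *The law of $\xi_s$ is a mixture of exponentials and solves (2). The function $h$ lies in $L^q(\nu)$ for all $q<\infty$, and*
$$h(\emptyset)=1/u,\qquad\int\sum_i\big(h(x)-h(x-i)\big)^2\,\nu(dx)=\int h\,d\nu=A(s).$$

*Proof.* Insertion and deletion are in detailed balance for $\nu$, with Dirichlet form $\int\sum_i(\phi(x)-\phi(x-i))^2d\nu$. Let $n_j$ and $d_j$ be the $L^2$ norms on $\{|x|=j\}$ of $\phi$ and of its change on deleting the rightmost leaf. That deletion removes the last entry, so $n_j\le\sqrt r\,n_{j-1}+d_j$, with $n_{-1}=0$. The form is therefore at least $(1-\sqrt r)^2\int\phi^2d\nu$. Thus $P(\xi_s>t)\le\exp(-(1-\sqrt r)^2t)$, and $h$ has all moments.

Let $\Delta(x,v)$ be the sum of $h(x')-h(x)$ over all ways of attaching a leaf to $x$ at age $v$, where $x'$ is the resulting block. First-step analysis gives
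$$\sum_i\big(h(x)-h(x-i)\big)-\int_0^r\Delta(x,v)\,dv=1 .\tag{4}$$
Multiplying by $h$ and integrating shows that the Dirichlet form of $h$ equals $\int h\,d\nu$.

Let $F_r(t)$ be the probability of surviving to time $t$ from $\emptyset$. Killing occurs at rate $1$ from $\emptyset$, and $\nu(\emptyset)=u$. So by symmetry $\xi_s$ has density $uF_r$, which gives $h(\emptyset)=1/u$. Also $-F_r'$ is the return probability to $\emptyset$, which is completely monotone by the spectral theorem. So $\xi_s$ is a mixture of exponentials.

Now raise the stem from $r$ to $r+\epsilon$. Branchpoints appear in the new layer at rate $2\epsilon$, and the chance of two by time $t$ is $O(\epsilon^2)$. If one appears at time $b$, the subtrees below it evolve as independent copies of the original chain, the new copy starting from $\emptyset$. When one copy dies, the branchpoint disappears and the other continues. Survival to time $t$ is gained exactly when the old copy dies during $(b,t]$ and the new one survives to time $t$. Hence
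$$\partial_rF_r(t)=2\int_0^t\big(F_r(b)-F_r(t)\big)F_r(t-b)\,db,\qquad F_0(t)=e^{-t}.$$
For the density $g=uF_r$ this reads $\partial_sg=2\,g*g-2g\int_0^tg-g$, which is (2). $\square$

Taking means in (2) gives
$$A'(s)=A(s)+E(\xi_s\wedge\xi_s').\tag{5}$$

### 2.3 The exponent

If $\phi$ is the Laplace transform of $\xi$, write $\phi^\vee$ for that of $\xi\vee\xi'$. Equation (2) becomes
$$\partial_s\phi=2\phi^2-\phi^\vee-\phi.\tag{6}$$

**Lemma 4** *Let $\phi_s,\psi_s$ be Laplace transforms of mixtures of exponentials, continuously differentiable in $s$, which satisfy (6) with "$\le$" and "$\ge$" respectively. If $\phi_0\le\psi_0$, then $\phi_s\le\psi_s$ for all $s$.*

*Proof.* If $\eta$ is exponential with rate $\lambda$ and independent of $\xi$, then
$$Ee^{-z(\xi\vee\eta)}=\phi(z)-\tfrac z{z+\lambda}\phi(z+\lambda).\tag{7}$$
Let $\sigma$ be the sum of the two mixing laws. By (7) and bilinearity, $d=\phi-\psi$ satisfies
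$$\partial_sd(z)\le\big(2\phi(z)+2\psi(z)-3\big)d(z)+\int\tfrac z{z+\lambda}\,d(z+\lambda)\,\sigma(d\lambda).$$
Thus $\partial_s(e^{3s}d)\le6\sup_z(e^{3s}d)^+$, and Gronwall's inequality gives $d\le0$. $\square$

*Proof of Theorem 1(a).* Let $\phi_s$ be the transform of $\xi_s$. Jensen's inequality for the mixing law gives $\phi_s(z)\ge\phi_0(A(s)z)$. Equation (6) is invariant under scaling of $z$, so Lemma 4 gives $\phi_{s+s'}(z)\ge\phi_{s'}(A(s)z)$. Letting $z\to0$, we get $A(s+s')\le A(s)A(s')$. So $\beta$ exists, and
$$A(s)\ge e^{\beta s}.\tag{8}$$

For a mixture of exponentials with finite mean and transform $\psi$, put
$$J(z)=\frac{\psi-2\psi^2+\psi^\vee}{-z\psi'}.$$
Comparing $\phi_s(z)$ with $\psi(ce^{bs}z)$ by Lemma 4 gives two criteria.

- If $J\ge b$ everywhere and $\psi(cz)\ge1/(1+z)$ for some $c>0$, then $\beta\ge b$.
- If both inequalities are reversed, then $\beta\le b$.

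We use the Gamma$(\theta)$ law with $\theta<1$, for which $\psi(z)=(1+z)^{-\theta}$. It is the law of an exponential multiplied by an independent Beta$(\theta,1-\theta)$ variable $W$. The maximum of two copies is a Gamma$(2\theta)$ variable multiplied by an independent $1-V$, where $V=(1-Y)/2$, $Y\ge0$ and $Y^2$ is Beta$(\frac12,\theta)$. Thus
$$EY=\frac{\Gamma(\theta+\frac12)}{\sqrt\pi\,\Gamma(\theta+1)},\qquad EY^2=\frac1{1+2\theta},\qquad EY^3=\frac{EY}{1+\theta}.$$
With $y=z/(1+z)$ we find
$$\frac{\theta y\,(J-b)}{(1-y)^\theta}=\frac{1-b\theta y}{(1-y)^\theta}+E(1-yV)^{-2\theta}-2=\sum_{j\ge1}e_jy^j,$$
where, in terms of rising factorials,
$$e_j=\frac{(\theta)_{j-1}}{(j-1)!}\Big(\frac{\theta+j-1}j-b\theta\Big)+\frac{(2\theta)_j}{j!}EV^j.\tag{9}$$
To five decimal places:

| $\theta$ | $b$ | $EV$ | $EV^2$ | $EV^3$ | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|---|---|---|---|
| 2/3 | 1.42 | .21010 | .06724 | .02481 | .00013 | .02905 | .01077 |
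| 7/10 | 1.44 | .21495 | .06911 | .02554 | −.00707 | .00551 | −.01563 |

In the first row, the first term of (9) is positive for $j\ge7$, and its sum over $j=4,5,6$ exceeds $-.022$. So all partial sums of $(e_j)$ are positive, and Abel summation gives $J\ge1.42$. Taking $c=1$ yields $\beta\ge1.42$.

In the second row, for $j\ge3$, successive first terms in (9) are negative with ratio at least $.675$, while successive second terms have ratio at most $.55$. So $e_j<0$ for all $j\ge3$, and all partial sums are below $-.001$. Hence $J<1.44$ on $[0,\infty)$.

To meet the initial condition, replace $W$ by $W\vee\epsilon$ and take $c=1/\epsilon$. The resulting $J_\epsilon$ converges to $J$ uniformly on bounded intervals as $\epsilon\to0$, so only large $z$ needs checking. By (7), $\psi_\epsilon^\vee\le2\psi_\epsilon^2$, so $J_\epsilon\le\psi_\epsilon/(-z\psi_\epsilon')$.

Now $-z\psi'/\psi=\theta y$ is the mean of the increasing function $zW/(1+zW)$ under weights $1/(1+zW)$. The replacement increases this function and multiplies the weights by a nondecreasing function of $W$, so it increases the mean. Thus $J_\epsilon\le1/(\theta y)$, which is below $1.44$ for large $z$. Therefore $\beta\le1.44$. $\square$

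## 3 The lower bound

Fix $0<\delta<1/10$. Since $\beta>1.4$, for large $n$ we can choose $s\in[(1-2\delta)\log n,(1-\delta)\log n]$ with $A'(s)\ge1.4A(s)$. Write $A=A(s)$. By (5) and Jensen's inequality,
$$\tfrac25A\le E(\xi_s\wedge\xi_s')\le\int_0^\infty\nu(h>y)^2dy\le\tfrac15A+A\,\nu(h>A/5).$$
So the function $\tilde h=\min(5h/A,1)$ satisfies $\nu(\tilde h=1)\ge1/5$. Put $\Lambda(x)=\sum_i(\tilde h(x)-\tilde h(x-i))^2$. By Lemma 3, $\int\Lambda\,d\nu\le25/A$.

**Lemma 5** *There is a deterministic increasing change of the age scale onto $(0,1)$ with the following properties. Cut $T$ into blocks at age $r$, and let $N^*$ be the number of branchpoints above the cut. Then*

*(a) $E\big[N^*\sum_{\text{blocks }x}\Lambda(x)\big]=O(n^{9\delta}/A)$;*

*(b) with probability tending to $1$, the root is above the cut and each of its two subtrees contains a block with $\tilde h=1$.*

This is proved in section 3.1.

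*Proof of Theorem 2.* For a branchpoint above the cut, take the maximum of $\tilde h$ over the blocks in each of its two subtrees. Call the smaller of these maxima its *weight*. Let $w_T(z)$ be the weight of the branchpoint of age $z$, or $0$ if there is no such branchpoint above the cut.

Deleting leaf $i$ from block $x$ changes each weight by at most $|\tilde h(x)-\tilde h(x-i)|$. This holds also when $x=\emptyset$, since the branchpoint which then disappears had weight at most $\tilde h(\emptyset)$. Write $\|w\|^2=\sum_zw(z)^2$. Each $P_i$ preserves both $T-i$ and the stationary law, so Lemma 5(a) and (8) give
$$E\|w_{T_1}-w_{T_0}\|^2\le\frac4nE\sum_i\|w_T-w_{T-i}\|^2=O(n^{-\alpha+12\delta}).$$

For a stationary reversible chain, the spectral theorem gives
$$E|f(X_k)-f(X_0)|^2\le kE|f(X_1)-f(X_0)|^2$$
(see [3]). Apply this to $f=\sum_zw_T(z)e^{\sqrt{-1}\,\omega z}$, average over $\omega\in[0,\Omega]$, and let $\Omega\to\infty$. We obtain
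$$E\|w_{T_k}-w_{T_0}\|^2=O(kn^{-\alpha+12\delta}).$$

By Lemma 5(b), both roots have weight $1$ with probability tending to $1$. If their ages differ, the larger age occurs in only one of the trees, and then $\|w_{T_k}-w_{T_0}\|\ge1$. Taking $12\delta<\varepsilon$ completes the proof. $\square$

### 3.1 Asymptotics for the ages

*Proof of Lemma 5.* Consider (K) first. Let $\bar M$ solve $\bar M'=-\bar M(\bar M+1)/2$ with $\bar M(0)=n-1$. Put $q=\bar M/(n-1)$ and $p=-q'$. Then
$$(\log p)'=-(\bar M+\tfrac12),\qquad\int_0^\infty q=\frac{2\log n}{n-1}.$$
The change of scale is $t\mapsto1-q(t)$, so the cut is at the age $t^*$ with $q(t^*)=u$. Put $K=nu\in[n^\delta,n^{2\delta}]$, and note that $p(t^*)\le uK$.

For a set $I$ of indices define
$$Y_I(z)=\sum_{j\in I}\big(1_{\{t_j>z\}}-q(z)\big),\qquad Q(Y)=\tfrac12\int_0^\infty Y(z)^2dz.$$
The exponent in (3) is $-\frac12\int M(M+1)$, where $M(z)=\#\{j:t_j>z\}$. Let $P_0$ be the law of independent ages with density $p$. Expanding about $\bar M$ shows that the prior has density $Z^{-1}e^{-Q(Y_{\rm all})}$ with respect to $P_0$. Since $E_0Q(Y_I)\le|I|\log n/(n-1)$, Jensen's inequality gives $Z\ge1/n$. So the prior is at most $nP_0$.

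Put $\ell=\lceil u^{-1}\log^2n\rceil$. The relative entropy of the prior with respect to $P_0$ is at most $\log n$. By exchangeability and superadditivity, that of any $2\ell$ coordinates is $O(\ell\log n/n)=o(1)$. By Pinsker's inequality we may therefore treat the first $\ell$ and last $\ell$ entries as independent with density $p$.

With probability tending to $1$, each of these two stretches contains at least $\log n$ complete blocks. The successive blocks are independent with law $\nu$, so with probability tending to $1$ each stretch contains one with $\tilde h=1$. The position of the root is uniform, so it lies between the stretches with probability tending to $1$. This proves (b).

For (a), Bernstein's inequality shows that the following hold outside an event of $P_0$-probability smaller than every power of $n$.

- $N^*\le2K$.
- Every block has at most $\ell-2$ entries.
- $|Y_I(z)|\le(\ell q(z))^{1/2}\log^2n$ for all intervals $I$ with $|I|\le\ell$ and all $z<t^*$.

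(For the last assertion, use a grid of mesh $1/n$ in $q(z)$ and monotonicity.) The prior is at most $nP_0$ and the variable in (a) is at most $n^2$, so the exceptional event may be ignored.

Let $I$ index the entries of a block together with its one or two *walls*, meaning the adjacent entries exceeding $t^*$. Lowering a wall from $t$ to $t^*$ multiplies (3) by at least $e^{t-t^*}$. So integrating over the walls gives at most the marginal density with walls equal to $t^*$. Let $y$ be the corresponding value of $Y_I$. The listed properties give $Q(y)=O(\log^7n/K)$, so $Q(y)\le1$ for large $n$.

We now bound that marginal density. Put $Y'=Y_{I^c}$ and $Z'=E_0e^{-Q(Y')}\ge1/n$. Jensen's inequality in the coordinates $I$ gives $Z\ge Z'/2$. Also $Q(y+Y')\ge(1-\delta)Q(Y')-1/\delta$. So the marginal density relative to $P_0$ is
$$Z^{-1}E_0e^{-Q(y+Y')}\le2e^{1/\delta}(Z')^{-\delta}=O(n^\delta).$$
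There are at most $n$ starting positions for a block with two walls, and two blocks with one wall. Hence the expectation in (a) is at most
$$2K\cdot O(n^\delta)\,\big(np(t^*)^2+2p(t^*)\big)\,u^{-1}\!\int\Lambda\,d\nu=O(K^4n^\delta/A)=O(n^{9\delta}/A).$$

In case (I) the same proof applies with $q(z)=e^{-z}$. The prior then equals $P_0$, and the estimates involving $Q$ are unnecessary. $\square$

## 4 The upper bound

We derive a recursion for $\gamma_n$ by conditioning on successively coarser descriptions of the tree, in the spirit of Lu and Yau [10]. Fix $f\in L^2$. Write $g_i=E(f\mid T-i)$ and $\nabla_if=f-g_i$, so that $D(f)=E\sum_i(\nabla_if)^2$.

Given $1\le K<n$, put $m=n-K$. The $m$ youngest branchpoints form a forest of $K$ trees. We again call these blocks, and number them in uniformly random order. The tree is determined by

- $\mathbf t$, the set of the $m$ youngest ages;
- $B$, the ranked labeled forest, which we give a uniformly random planar order;
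- $S=S_K$, the dated tree joining the $K$ blocks.

Here $B$ is uniform and independent of $(\mathbf t,S)$. Given $\mathbf t$, the tree $S$, with ages measured from $\max\mathbf t$, has the $K$-leaf prior. Write $E_B$ and $\operatorname{var}_B$ for mean and variance given $(\mathbf t,S)$.

In the *forest chain*, each leaf which is not alone in its block is moved at rate $1$. It is reattached at the same age, on a uniform side of a uniform lineage. This chain is symmetric, and its transitions on $B$ do not depend on $(\mathbf t,S)$. Since $g_i$ is unchanged when $i$ moves, its Dirichlet form $\mathcal E$ satisfies
$$E\,\mathcal E(f,f)\le D(f).\tag{10}$$

### 4.1 The forest

We use two known results.

- (Morris [11].) Place $m$ indistinguishable particles on $K$ sites, and let each occupied site send one particle, at rate $1$, to a uniform other site. The relaxation time is at most $C(1+m/K)^2$.
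- (Diaconis and Shahshahani [4].) For a uniform permutation of $N$ objects, $\operatorname{var}\phi\le(2N)^{-1}\sum_\tau E(\phi\circ\tau-\phi)^2$, the sum being over transpositions.

**Lemma 6** *Fix $L$. If $n$ is large and $n/L\le K\le n/2$, then $E\operatorname{var}_Bf\le(\log n)^{13}D(f)$.*

*Proof.* Fix $(\mathbf t,S)$ and assume $E_Bf=0$. View each block as its leftmost label followed by a stack of *cards*. A card consists of an entry and the label to its right. Moving the last card of block $a$ to the end of block $b$ moves one leaf and keeps its attachment age. Call the result $B^{ab}$, with $B^{ab}=B$ if $a$ has no card, and put
$$D_0=K^{-1}\sum_{a\ne b}E_B\big(f(B^{ab})-f(B)\big)^2.$$
The move is a bijection from the forests where $a$ has a card to those where $b$ has one. Comparing both values of $f$ with $g_i$, where $i$ is the moved leaf, gives $ED_0\le4D(f)$.

Under these moves the vector $\mathbf z$ of stack sizes follows Morris's process. By the Jensen and Minkowski inequalities, both $E_B(f\mid\mathbf z)$ and $\phi=E_B(f^2\mid\mathbf z)^{1/2}$ have Dirichlet form $O(D_0)$. So both have variance $O(D_0)$.

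Let $M=\log^2n$ and let $G$ be the event that some stack has more than $M$ cards. Since $\mathbf z$ is uniform on the nonnegative integer vectors with sum $m$, we have $P(G)\to0$. Thus
$$E_B(f^2;G)\le2P(G)E_Bf^2+2\operatorname{var}\phi\le\tfrac12E_Bf^2+O(D_0).$$

It remains to bound $\operatorname{var}_B(f\mid\mathbf z)$ off $G$. Given $\mathbf z$, the entries and labels form two independent uniform permutations, and we apply the transposition inequality to each. A transposition of two leftmost labels is a product of three transpositions through the label of a uniformly chosen card. As $m\ge n/2$, at the cost of a constant we need only consider transpositions involving a card.

Complete the one or two blocks involved to four distinct blocks, uniformly at random. The transposition can be performed by $O(M)$ card moves among these blocks, as follows.

- To exchange two cards, pile the obstructing cards on the spare blocks, exchange, and restore.
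- To exchange the label of a card with a leftmost label, empty the latter's stack and bring the card to it. Reflect this two-leaf block, which does not change $f$, and undo the card moves.
- The remaining transpositions are products of boundedly many of these.

Each sequence of moves is specified by the four blocks and at most four integers bounded by $M$. It carries weight $O(n^{-1}K^{-2})$, and the forest at a given stage determines the initial forest. A given card move specifies two of the four blocks. Cauchy–Schwarz therefore gives
$$E_B\big[\operatorname{var}_B(f\mid\mathbf z);G^c\big]=O(M^6D_0).$$
Adding the three contributions to $E_Bf^2$ and averaging over $(\mathbf t,S)$ proves the lemma. $\square$

### 4.2 The ages

The next proof adapts the "trickling down" and local-to-global arguments of [7, 12], as used in [2].

**Lemma 7** *Let $(t_1,\dots,t_m)$ have density proportional to $\prod_jw(t_j)\prod_{j<k}e^{-\kappa(t_j\wedge t_k)}$, where $\kappa\ge0$ and $w\ge0$ is integrable on $(0,\infty)$. For symmetric $F\in L^2$,*
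$$\operatorname{var}F\le m\,E\operatorname{var}(F\mid t_1,\dots,t_{m-1}).$$

*Proof.* We may assume $m\ge2$. The operator $R\phi(t_1)=E(\phi(t_2)\mid t_1)$ is self-adjoint. Its kernel is positive, so the eigenvalue $1$ is simple. We claim that $R\le0$ on functions of mean zero.

For $m=2$ its quadratic form is a positive multiple of
$$\Big(\int\phi w\Big)^2-\int_0^\infty\kappa e^{-\kappa z}\Big(\int_z^\infty\phi w\Big)^2dz.$$
This has at most one positive direction, which proves the claim. For $m>2$, conditioning on $t_3$ gives a density of the same form. By induction $\langle\phi,R\phi\rangle\le E(R\phi(t_3))^2=\langle\phi,R^2\phi\rangle$. So $R$ has no spectrum in $(0,1)$, and the claim follows.

Now let $H(t_1,t_2)$ be symmetric and put $\phi=E(H\mid t_1)$. The variable $\phi(t_1)+\phi(t_2)$ has covariance $2\operatorname{var}\phi$ with $H$, and by the claim its variance is at most $2\operatorname{var}\phi$. Hence $\operatorname{var}H\ge2\operatorname{var}\phi$.

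Applied conditionally on $t_1,\dots,t_{j-1}$, this shows that $v_j=E[E(F\mid t_1,\dots,t_j)^2]$ is convex in $j$. Therefore $v_m-v_0\le m(v_m-v_{m-1})$. $\square$

**Lemma 8** *For $1\le K<n$ and an absolute constant $C$,*
$$E\operatorname{var}(f\mid S)\le Cn(n/K)^2\big(E\operatorname{var}_Bf+D(f)\big).$$

*Proof.* Put $F=E_Bf$. For a set $\mathbf t'$ of $m-1$ ages below those of $S$, let $G(\mathbf t',S)$ be the average of $g_i$ over a uniform label $i$ and a uniform forest on the other labels with ages $\mathbf t'$.

Fix $t\in\mathbf t$. All forests with ages $\mathbf t\setminus t$ have the same number $N\ge K$ of lineages at age $t$. Counting insertions gives
$$E_B\sum_{i\text{ attached at age }t}g_i=\frac{2N}{n-1}\,G(\mathbf t\setminus t,S),$$
where $2N/(n-1)$ is the mean number of terms. There are at most two terms, and $|F-g_i|\le|F-f|+|\nabla_if|$. So
$$E\big(F-G(\mathbf t\setminus t,S)\big)^2\le C(n/K)^2\big(E\operatorname{var}_Bf+D(f)\big)$$
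for each of the $m$ ranks of $t$.

By (3), Lemma 7 applies to $\mathbf t$ in random order, given $S$. It bounds $E\operatorname{var}(F\mid S)$ by the sum of these $m$ quantities. Adding $E\operatorname{var}_Bf$ finishes the proof. $\square$

**Lemma 9** *For $10\le K<n$, $K'=\lfloor K/2\rfloor$ and an absolute constant $C$,*
$$\operatorname{var}f\le C\big(E\operatorname{var}(f\mid\mathbf t)+E\operatorname{var}(f\mid S_{K'})\big).$$

*Proof.* The period with $N$ lineages is exponential with rate $\lambda_N=\binom N2$ under (K) and $\lambda_N=N-1$ under (I). These periods are independent. Let $X=\max\mathbf t$, and let $Z$ be the sum of the periods with $K'<N\le K$.

An exponential of rate $\lambda$ has Poincaré constant $4/\lambda^2$. By tensorization, that of $X$ is at most $4\sum_{N>K}\lambda_N^{-2}=O(K/\lambda_K^2)$.

An exponential of rate $\lambda\le\lambda_K$ has an exponential of rate $\lambda_K$ as an independent summand. So $Z$ has an independent Gamma summand with shape $K-K'$ and rate $\lambda_K$. Its Fisher information for location is therefore at most $\lambda_K^2/(K-K'-2)$.

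The Poincaré and Cramér–Rao inequalities now give, for every $\phi$,
$$\operatorname{var}E\big(\phi(X+Z)\mid X\big)\le C\,E\operatorname{var}\big(\phi(X+Z)\mid X\big).$$
So the maximal correlation of $X$ and $X+Z$ is at most an absolute constant $\varrho<1$. The same holds for $\mathbf t$ and $S_{K'}$, because the ordered ages are Markov and independent of the ranked tree.

Take $Ef=0$, and let $f_1=E(f\mid\mathbf t)$ and $f_2=E(f\mid S_{K'})$. Then
$$(1-\varrho)\|f_1\|_2^2\le\|f_1-f_2\|_2^2\le2\|f-f_1\|_2^2+2\|f-f_2\|_2^2,$$
and $\operatorname{var}f=\|f_1\|_2^2+\|f-f_1\|_2^2$. $\square$

### 4.3 Removing a block

The main step compares moving a whole block with moving its leaves one at a time. The constant $10$ below does not depend on $s$.

**Lemma 10** *Fix $s\ge1$ and let $K=\lfloor un\rfloor$, where $u=e^{-s}$. For $n\ge n_0(s)$ there is a function $F(\mathbf t,S)$ such that*
$$E(f-F)^2\le2E\operatorname{var}_Bf,\qquad\sum_{a=1}^KE\operatorname{var}(F\mid\mathbf t,S-a)\le10A(s)D(f).$$

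*Proof.* Give the branchpoints of $B$, in rank order, *auxiliary ages* equal to the order statistics of $m$ uniform$(0,r)$ variables independent of everything else. From now on $E_B$ also averages over these.

The blocks become sequences $x_1,\dots,x_K$, distributed as independent $\nu$-blocks conditioned to have total length $m$. By the local limit theorem the conditioning event has probability of order $n^{-1/2}$, and the density of $x_a$ relative to $\nu$ is bounded and tends pointwise to $1$. Constants in $O(\cdot)$ in this proof depend on $s$.

Let $\mathcal L$ be the generator of the forest chain and put $H_a=h(x_a)$. Define
$$\rho_a=c^{-1}\big(-\mathcal LH_a+u^{-1}1_{\{x_a=\emptyset\}}\big),\qquad c=u^{-1}P(x_a=\emptyset)=\frac{K-1}{u(n-1)}.$$
Then $E_B\rho_a=1$ and $c=1+O(1/n)$. We first show that
$$E_B(\rho_a-1)^2=O(n^{-1/2}).\tag{11}$$

For a leaf $i$ which is not alone in its block, let $v_i$ be its auxiliary attachment age. Let $N(v)$ be $K$ plus the number of auxiliary ages exceeding $v$. By (4),
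$$c\rho_a-1=\Big[\int_0^r\Delta(x_a,v)\,dv-\sum_{i\notin a}\frac{\Delta(x_a,v_i)}{2N(v_i)}\Big]-\sum_{i\in a}\frac{\Delta(x_a-i,v_i)}{2N(v_i)},\tag{12}$$
where the sums run over such leaves outside and inside block $a$.

We estimate (12) first for unconditioned independent blocks. All moments needed are finite, since $h$ has all moments and block lengths are geometric. The last sum is $O(1/n)$ in $L^2$, because $N\ge K$. The Dvoretzky–Kiefer–Wolfowitz inequality and concentration of the total length give $\sup_v|N(v)-n(1-v)|=O(\sqrt n)$ in $L^4$. So replacing $N(v_i)$ by $n(1-v_i)$ costs $O(n^{-1/2})$ in $L^2$.

In a $\nu$-block, entries have intensity $dv/u$. Each of the two leaves adjacent to an entry $v$ is attached at age $v$ with probability $1-v$. So attachment ages have intensity $2(1-v)\,dv/u$. Given $x_a$, the modified sum in the bracket is thus a sum of $K-1$ independent terms of order $1/n$, with total mean $\frac{K-1}{un}\int\Delta(x_a,v)\,dv$. Hence (12) has second moment $O(1/n)$. Conditioning on the total length multiplies this by $O(\sqrt n)$, which proves (11).

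Now put $F_a=E_B(f\rho_a)$ and $F=K^{-1}\sum_aF_a$. By (11), $(F-E_Bf)^2=O(n^{-1/2})\operatorname{var}_Bf$, which gives the first assertion.

The $\rho_a$ are exchangeable. So if $\sum c_a=0$, then $E_B(\sum c_a\rho_a)^2=\frac12E_B(\rho_1-\rho_2)^2\sum c_a^2$. By duality, (11) and Lemma 6,
$$E\sum_a(F_a-F)^2=O(n^{-1/2})\,E\operatorname{var}_Bf=o(1)D(f).\tag{13}$$

When $x_a=\emptyset$, write $i$ for the single leaf of block $a$. The definition of $\rho_a$ gives
$$F_a=c^{-1}\mathcal E(f,H_a)+E_B(\nabla_if\mid x_a=\emptyset)+E_B(g_i\mid x_a=\emptyset).\tag{14}$$
The third term depends only on $(\mathbf t,S-a)$, since deleting $i$ deletes the whole block.

For the first term, $\mathcal E(H_a,H_a)\le cE_B(H_a\rho_a)=A(s)+o(1)$. Only moves which change block $a$ contribute to $\mathcal E(f,H_a)$, and each move changes at most two blocks. By Cauchy–Schwarz and (10),
$$E\sum_a\mathcal E(f,H_a)^2\le(2A(s)+o(1))D(f).$$

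For the second term, Jensen's inequality gives
$$E\sum_aE_B(\nabla_if\mid x_a=\emptyset)^2\le(cu)^{-1}D(f)\le(A(s)+o(1))D(f),$$
since $A(s)\ge1/u$ by (5).

Finally, $E\operatorname{var}(F\mid\mathbf t,S-a)$ is at most the mean square distance from $F$ to the third term of (14). By (13) and the last two bounds, the sum over $a$ is at most $(9A(s)+o(1))D(f)$. $\square$

### 4.4 Bounding the relaxation time

We first check that each $\gamma_n$ is finite. By Lemma 8 with $K=1$ and (10), it is enough that leaf moves which keep the attachment age connect all ranked trees. This is trivial for $n=2$.

For $n\ge3$, cut the tree with $K=n-1$. Either leaf of the unique two-leaf block can be moved to any other block. Such moves connect all forests, and can reduce any given block to one leaf. So every leaf move of $S$ can be performed, and connectivity follows by induction.

Now fix $s\ge1$ and let $K=\lfloor e^{-s}n\rfloor$. Given $\mathbf t$, the tree $S$ has the $K$-leaf prior. So (1) and Lemmas 6 and 10 give, for large $n$,
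$$E\operatorname{var}(f\mid\mathbf t)\le2E(f-F)^2+2E\operatorname{var}(F\mid\mathbf t)\le\big(4(\log n)^{13}+20A(s)\gamma_K\big)D(f).$$
Lemmas 6 and 8, applied with $K'$ blocks, give $E\operatorname{var}(f\mid S_{K'})=O(n(\log n)^{13})D(f)$. By Lemma 9 there is therefore an absolute constant $C_1\ge1$ such that
$$\gamma_n\le C_1A(s)\,\gamma_{\lfloor e^{-s}n\rfloor}+n^{1.1},\qquad n\ge n_1(s).$$

Put $b=s^{-1}\log(2C_1A(s))$. By (8), $b\ge\beta>1.1$, so induction gives $\gamma_n=O(n^b)$. As $s\to\infty$ we have $b\to\beta$. Hence $\tau_n^{\rm rel}=n\gamma_n\le n^{\alpha+o(1)}$, which completes the proof of Theorem 1. $\square$

## 5 Remarks

1. Equation (5) shows where the voter model analogy of [1] fails. In the undated chain the number of leaves in a subtree is itself a birth-and-death chain, and a subtree of size $\ell$ typically lasts for order $\ell$ sweeps of $n$ steps. This corresponds to $A'=A$ with $\ell=e^s$. A dated subtree also remembers its branchpoints, each of which persists until one of the two subtrees below it has died. That memory contributes the term $E(\xi_s\wedge\xi_s')$, and since it acts at every scale it changes the exponent.

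2. Theorem 2 concerns continuous ages and uniformly chosen single-leaf updates. It does not apply to samplers which also move subtrees or change ages directly, and it shows that some departure from single-leaf updates of this kind is necessary to beat $n^\alpha$. The implementation in [14] discretizes ages, so our result concerns its continuous idealization.

3. We have no closed form for $\alpha$. It is natural to conjecture that $\xi_s/A(s)$ converges in law, and that the relaxation time and the worst-case mixing time are both of exact order $n^\alpha$. One may also ask whether the chain, run at speed $n^\alpha$, converges to a reversible process whose stationary law is the infinite Kingman tree.
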